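\documentclass[a4paper,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Mmc}{M_{\mathrm{mc}}}
\def\ve{\bm{e}}\def\vg{\bm{g}}\def\vp{\bm{p}}\def\vw{\bm{w}}
\def\vx{\bm{x}}\def\vy{\bm{y}}\def\vz{\bm{z}}
\def\vA{\bm{A}}\def\vphi{\bm{\phi}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Compressed Sensing with Prior Information: The Best Convex Program and the Price of Maximizing Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximizing correlation is one of several convex methods that use a prior signal in compressed sensing, and which of them performs best depends on the prior. We ask which is best when only the amount of prior information is fixed. We show that, given $B$ bits about an $s$-sparse signal, no convex regularizer improves on Basis Pursuit restricted to a list of candidate positions. This gives the optimal number of Gaussian measurements explicitly, at every sparsity level, up to the width of the phase transition times a logarithm. Maximizing correlation attains the optimum to first order when the list is much longer than the support. It loses a constant factor when the two lengths are proportional, and we compute this factor for signals of low density.
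\end{abstract}

\section{Introduction}
A vector $\vx^\star\in\R^n$ with at most $s$ nonzero entries can be reconstructed from $m<n$ measurements $\vy=\vA\vx^\star$ by solving
\begin{equation}\label{eq:P}
\min_{\vx} f(\vx)\quad\text{s.t.}\quad \vA\vx=\vy
\end{equation}
with $f=\norm{\cdot}_1$, which is Basis Pursuit. For a standard Gaussian matrix $\vA$, success sets in near $m=\Delta(n)$ \cite{DT,ALMT}, where
\begin{equation}\label{eq:Delta}
\Delta(t)=\min_{b\ge0}\big\{s(1+b^2)+2(t-s)\psi(b)\big\},\qquad \psi(b)=\E(g-b)_+^2,\quad g\sim N(0,1).
\end{equation}

If a related signal $\vphi$ is available, one can let $f$ depend on it. Common choices are weighted $\ell_1$-norms \cite{KXAH,VL} and the $\ell_1$-$\ell_1$ and $\ell_1$-$\ell_2$ objectives \cite{MDR}. Zhang, Cui and Liu \cite{ZCL,ZCL2} proposed \emph{maximizing correlation},
\begin{equation}\label{eq:MC}
f(\vx)=\norm{\vx}_1-\lambda\ip{\vx}{\vphi},
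\end{equation}
which shifts the subdifferential of the $\ell_1$-norm. They compared it with $\ell_1$-$\ell_1$ and $\ell_1$-$\ell_2$ minimization and found that each of the three wins for some priors. This suggests a comparison on equal terms. \emph{If every method receives the prior that suits it best, subject to a budget of $B$ bits, which convex method needs the fewest measurements, and how close is maximizing correlation?}

The closest earlier work fixes the prior and optimizes the weights of an $\ell_1$-norm \cite{TR,Flinth,Diaz}. Information-theoretic limits for a given support prior appear in \cite{SED}. Comparisons across general convex regularizers have been made without a prior signal. Celentano and Montanari \cite{CM} give asymptotic lower bounds for permutation-invariant penalties. Traonmilin, Vaiter and Gribonval \cite{TVG,TGV} prove that the $\ell_1$-norm is optimal for criteria based on restricted isometry, and they suggest studying the statistical dimension. Our question needs a different kind of bound. A regularizer attached to one of $2^B$ priors need have no symmetry, and it only has to succeed on a fraction $2^{-B}$ of the signals.

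In this paper, we prove such a bound and answer the question. Put
\[
H(t)=t\ln t-s\ln s-(t-s)\ln(t-s)\qquad(t\ge s),
\]
which approximates $\ln\binom ts$, and define $t_B\in[s,n]$ by
\begin{equation}\label{eq:tB}
H(t_B)=\big(H(n)-B\ln2\big)_+ .
\end{equation}
With $B$ bits one can name a list of about $t_B$ positions that contains the support. Basis Pursuit on this list needs about $\Delta(t_B)$ measurements. We show that no other prior and no other convex regularizer, separable or not, saves more than a further $O(\sqrt{\Delta(t_B)}\ln n)$ measurements (Theorem~\ref{thm:opt}). We then determine when maximizing correlation reaches this optimum (Theorem~\ref{thm:mc}). For separable regularizers, the lower bound also holds for signals with Gaussian nonzero entries and for noisy priors, with $B$ bounding the mutual information (Theorem~\ref{thm:mi}).

\section{Performance Limits}
This section first collects the geometric tools, then proves the main results and interprets them.

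\subsection{Preliminaries}
Throughout, $n\ge1000$, $1\le s<n$, and $B\ge0$ are integers. The letter $C$ denotes absolute constants that may change from line to line. Convex functions are finite on $\R^n$, and neither they nor the prior depend on $\vA$.

The \emph{tangent cone} of a convex function $f$ at $\vx$ consists of the directions $\bm d$ with $f(\vx+\epsilon\bm d)\le f(\vx)$ for some $\epsilon>0$. Its polar $\mathcal N_f(\vx)$ is the \emph{normal cone}. We have $\mathcal N_f(\vx)\supseteq\cone\partial f(\vx)$, with equality if $\vx$ is not a minimizer or if $f$ is polyhedral. We use this and other standard properties of subdifferentials from \cite[Sections 23--24]{Rock}. The \emph{statistical dimension} of the tangent cone is
\[
\delta(f,\vx)=\E\dist^2(\vg,\mathcal N_f(\vx)),\qquad \vg\sim N(0,\bm I_n).
\]
It is the number of measurements that \eqref{eq:P} requires, in the following sense.

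\begin{proposition}[Phase transition, {\cite[Theorem 7.1]{ALMT}}]
Let $\vA\in\R^{m\times n}$ be standard Gaussian, $\delta=\delta(f,\vx^\star)$, $r>0$, and $p=4\exp(-r^2/(8\delta+8r))$. The probability that $\vx^\star$ is the unique solution of \eqref{eq:P} is at least $1-p$ if $m\ge\delta+r$, and at most $p$ if $m\le\delta-r$.
\end{proposition}

A prior of $B$ bits selects one of $2^B$ objectives, and the selection may depend on $\vx^\star$ in any way. The best possible number of measurements is therefore
\[
M(B)=\inf_{f_1,\dots,f_{2^B}\ \mathrm{convex}}\ \ \sup_{\norm{\vx}_0\le s}\ \min_j\ \delta(f_j,\vx).
\]
Define $\Mmc(B)$ in the same way, with each $f_j$ of the form \eqref{eq:MC}.

For $a,b\in[0,\infty]$, with $\psi(\infty)=0$, define the \emph{cost} of a sign by
\[
D(1;a,b)=1+b^2,\qquad D(-1;a,b)=1+a^2,\qquad D(0;a,b)=\psi(a)+\psi(b).
\]
These are the mean squared distances from $g$ to $\{b\}$, $\{-a\}$ and $[-a,b]$. The function $\psi$ is decreasing and $1$-Lipschitz on $[0,\infty)$, with $\psi(0)=1/2$ and $\psi(1/2)>1/5$. For integers $s\le t\le n$ we have
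\begin{equation}\label{eq:binom}
H(t)-\ln(n+1)\le\ln\tbinom ts\le H(t),\qquad H(t+1)-H(t)\le C\ln n.
\end{equation}
We write $m^+=(\sqrt m+11)^2$. Note that $m^+\le2n$ when $m\le n$.

The next lemma is a version of \cite[Proposition 1]{FM}. We include a proof because our sets can be unbounded.

\begin{lemma}\label{lem:scale}
Let $K=\vw_0+K'$, where $K'$ is closed, convex, orthogonal to $\vw_0$, and contains $\bm0$. If $\E\dist^2(\vg,\cone K)\le m$, then $\E\dist^2(\vg,\theta K)\le(\sqrt m+9)^2$ for some $\theta>0$.
\end{lemma}
\begin{IEEEproof}
If $\vw_0=\bm0$, let $\theta\to\infty$. Otherwise rescale so that $\norm{\vw_0}_2=1$. Let $\vp$ be the projection of $\vg$ onto the closure of $\cone K$, and put $\tau=\ip{\vp}{\vw_0}\ge0$ and $\theta=\E\tau+2$. If $\tau<\theta$, then $\vp+(\theta-\tau)\vw_0\in\theta K$. The three functions $\tau$, $\dist(\vg,\cone K)$ and $\dist(\vg,\theta K)$ are $1$-Lipschitz in $\vg$, so their variances are at most $1$. By Chebyshev's inequality, there is a point at which each differs from its mean by less than $2$. Evaluating there gives $\E\dist(\vg,\theta K)\le\sqrt m+8$, and the variance bound finishes the proof.
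\end{IEEEproof}

\subsection{Main results}
We first establish a scalar inequality, which plays the role of a dual certificate in rate--distortion theory \cite{Blahut}. For $c\in\{1,2\}$ and real $t\ge s$, let
\[
\Delta_c(t)=\min_{b\ge0}\big\{s(1+b^2)+c(t-s)\psi(b)\big\}.
\]
Thus $\Delta_2=\Delta$ and $\Delta_1(t)=\Delta((t+s)/2)$.

\begin{lemma}\label{lem:scalar}
For $t>s$, let $b_*$ attain $\Delta_c(t)$, and put
\[
\beta=\frac{\ln(t/(t-s))}{c\,\psi(b_*)},\qquad \kappa=\frac{s}{ct}\,e^{\beta(1+b_*^2)}.
\]
These numbers depend only on $c$ and $t/s$. We have $H'(t)=\beta\Delta_c'(t)$, and $\beta$ decreases strictly to $1/2$ as $t$ increases. Moreover,
\begin{gather}
\kappa^{-s}e^{\beta\Delta_c(t)}=c^se^{H(t)},\label{eq:value}\\
c\kappa e^{-\beta(1+b^2)}+e^{-c\beta\psi(b)}\le1\qquad(0\le b\le\infty),\label{eq:scalar}
\end{gather}
with equality in \eqref{eq:scalar} exactly at $b=b_*$ and $b=\infty$.
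\end{lemma}
\begin{IEEEproof}
Let $\gamma$ be the standard Gaussian density and $J_k(b)=\int_b^\infty(x-b)^k\gamma(x)\,dx$. Then $\psi=J_2$, $J_0'=-\gamma$, $J_k'=-kJ_{k-1}$ for $k\ge1$, and
\[
J_1+bJ_0=\gamma,\qquad J_2+bJ_1=J_0,\qquad J_3+bJ_2=2J_1.
\]
Put $y=J_3/J_1$. The last identity and $J_2^2\le J_1J_3$ give $y+b\sqrt y\ge2$. With $v=b/\sqrt8$, the number $y_0=2e^{-2v}$ satisfies
\[
y_0+b\sqrt{y_0}=2e^{-2v}+4ve^{-v}\le2,
\]
because $v\le\sinh v$. Hence $y\ge y_0$. Log-concavity of $J_0$ gives $J_0\le\frac12e^{-b\sqrt{2/\pi}}\le y_0/4$, so $J_3\ge4J_0J_1$. The function $F=J_2-2J_1^2(b+J_1)/\gamma$ tends to $0$ at infinity, and
\[
F'=-\frac{2J_1}{\gamma}\big(J_3-3J_0J_1+bJ_1^2\big)<0.
\]
Therefore $F>0$.

Now let $z(b)=cJ_1/b$ and $\ell(b)=\ln(1+z)/(cJ_2)$. Using $z'=-c\gamma/b^2$, the bound $(1+z)\ln(1+z)\le z+z^2/2$, and $F>0$, we obtain
\[
(\ln\ell)'=\frac{2J_1}{J_2}-\frac{c\gamma}{b^2(1+z)\ln(1+z)}
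\le\frac{2J_1}{J_2}-\frac{\gamma}{J_1(b+J_1)}<0.
\]
Since $J_k\sim k!\,\gamma/b^{k+1}$ at infinity, $\ell$ decreases to $1/2$.

The minimizer $b_*$ solves $z(b_*)=s/(t-s)$. It thus increases to infinity with $t$, and $\beta=\ell(b_*)$. Also $\Delta_c'(t)=c\psi(b_*)$ and $H'(t)=\ln(t/(t-s))$. This proves the assertions about $\beta$, and \eqref{eq:value} follows by substitution.

For finite $b$, inequality \eqref{eq:scalar} says that $\beta b^2+\ln(1-e^{-c\beta\psi(b)})\ge\ln(c\kappa)-\beta$. Equality holds at $b_*$. The derivative of the left side is $2\beta b\,[1-z/(e^{c\beta\psi}-1)]$, which has the sign of $\beta-\ell(b)$. Hence $b_*$ is its unique minimizer.
\end{IEEEproof}

We record three consequences. First, for $t,t'\ge s$,
\begin{equation}\label{eq:lip}
\Delta_c(t')\le\Delta_c(t)+2\big(H(t')-H(t)\big)_+ .
\end{equation}
Second, $h=H\circ\Delta^{-1}$ is increasing and concave on $[s,\infty)$. We put $h(m)=-\infty$ for $m<s$. Third, define
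\[
G_{\beta,\kappa}(a,b)=\sum_{\sigma\in\{-1,0,1\}}\kappa^{|\sigma|}e^{-\beta D(\sigma;a,b)}.
\]
For the parameters of Lemma~\ref{lem:scalar} with $c=2$,
\begin{equation}\label{eq:G}
G(a,b)=\frac{G(a,a)+G(b,b)}2-\frac{\big(e^{-\beta\psi(a)}-e^{-\beta\psi(b)}\big)^2}2\le1,
\end{equation}
with equality exactly at $(b_*,b_*)$ and $(\infty,\infty)$.

We will compare an arbitrary convex function with an $\ell_1$-norm whose weights change as the signal is revealed. A \emph{path} is a sequence $\omega=((i_1,\sigma_1),\dots,(i_n,\sigma_n))$, where $(i_k)$ is a permutation of $\{1,\dots,n\}$ and $\sigma_k\in\{-1,0,1\}$. Let $\Omega_s$ be the set of the $n!\,2^s\binom ns$ paths with $s$ nonzero signs. The $2n$ signed basis vectors $\pm\ve_i$ are called \emph{atoms}. A \emph{weight system} assigns a number $W_k(\ve)\in[0,\infty]$ to each path, step $k$ and atom $\ve$, so that
\begin{itemize}
\item $W_k$ depends only on the first $k-1$ steps;
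\item $W_k(\ve)$ is nonincreasing in $k$;
\item $W_l(\pm\ve_{i_k})=W_k(\pm\ve_{i_k})$ for $l\ge k$.
\end{itemize}
A path is \emph{$m$-cheap} if there are a scale $\theta>0$ and a step $k_0$ with $\sigma_{k_0}\ne0$ such that
\begin{equation}\label{eq:cheap}
1+\sum_{k\ne k_0}D\big(\sigma_k;\theta W_k(-\ve_{i_k}),\theta W_k(\ve_{i_k})\big)\le m.
\end{equation}
The difficulty in counting cheap paths is that $\theta$ may depend on the whole path and ranges over an unbounded set. Averaging over the order of the coordinates lets us control it.

\begin{lemma}\label{lem:count}
For any weight system and $1\le m\le2n$, the fraction of paths in $\Omega_s$ that are $m$-cheap is at most
\[
\exp\big(h(m+8)-H(n)+C\sqrt m\ln n\big).
\]
\end{lemma}
\begin{IEEEproof}
Every nonzero sign costs at least $1$, so we may assume $m\ge s$. Let $q=\lceil\sqrt m\rceil$.

\emph{Step 1: a short description of the scale.} Fix a cheap path, with its $\theta$ and $k_0$. At step $k$, call $\ve$ \emph{small} if $\theta W_k(\ve)\le1/n$, \emph{large} if $\theta W_k(\ve)\ge n$, and \emph{medium} otherwise. The number $r_k$ of small atoms is nondecreasing in $k$. An atom that is ever small is small at the step that reveals its coordinate. That step contributes at least $1/5$ to \eqref{eq:cheap} for each of its small atoms. Hence $r_k\le5m$.

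The \emph{plan} of the path consists of
\begin{itemize}
\item the step $k_0$ and the sequence $R_k=\lfloor r_k/q\rfloor$;
\item the first step $k_1$ at which there is a medium atom, one such atom $\ve^*$, and the integer $j=\lceil n^2\theta W_{k_1}(\ve^*)\rceil\le n^3$. If there is no such step, we record only $k_1=n+1$.
\end{itemize}
The sequence $(R_k)$ is determined by the times at which it first reaches each positive level. There are therefore at most $n(2n^5+1)(n+1)^{5m/q}\le e^{C\sqrt m\ln n}$ plans.

\emph{Step 2: rounded costs.} Given a plan, define a rounded cost $\widehat D_k$ on \emph{every} path as follows. For $k\ge k_1$, use the weights $\widehat\theta W_k$, where $\widehat\theta=j/(n^2W_{k_1}(\ve^*))$. If this number is not positive and finite, use $\widehat\theta=1$. For $k<k_1$, sort the atoms by increasing $W_k$, breaking ties by a fixed rule. Give weight $0$ to the first $qR_k$ atoms, call the next $q$ \emph{uncertain}, and give weight $\infty$ to the rest. Step $k$ is \emph{free} if $k=k_0$ or one of $\pm\ve_{i_k}$ is uncertain. Set $\widehat D_k=|\sigma_k|$ at free steps. At other steps, let $\widehat D_k$ be the cost computed with the new weights. For a fixed plan, $\widehat D_k$ depends only on the first $k$ steps.

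A cheap path has $\sum_k\widehat D_k\le m+8$ under its own plan. Indeed, making a step free does not increase its cost. At the other steps before $k_1$, small weights become $0$ and large weights become $\infty$. The atom $\sigma_k\ve_{i_k}$ of a nonzero sign cannot be large, as $n^2>m$. These steps thus add at most $2/n$ each. From step $k_1$ on, we have $\theta\le\widehat\theta\le(1+1/n)\theta$, which adds at most $3m/n\le6$ in total.

\emph{Step 3: summation.} Take $\beta,\kappa$ from Lemma~\ref{lem:scalar} with $c=2$ and $\Delta(t)=m+8$. Fix a plan, the first $k-1$ steps, and $i_k$. If step $k$ is not free, then $\sum_{\sigma_k}\kappa^{|\sigma_k|}e^{-\beta\widehat D_k}\le1$ by \eqref{eq:G}. If it is free, the sum is $1+2\kappa e^{-\beta}\le2$ by \eqref{eq:scalar}. For $k\ne k_0$, at most $q$ of the $n-k+1$ choices of $i_k$ are free. Summing over steps $n,n-1,\dots,1$ in turn gives
\[
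\sum_{\text{all paths}}\ \prod_{k=1}^n\kappa^{|\sigma_k|}e^{-\beta\widehat D_k}
\le2\prod_{l=1}^n(l+q)\le2\,n!\,(n+1)^q.
\]
By \eqref{eq:value}, each cheap path in $\Omega_s$ with this plan contributes at least $\kappa^se^{-\beta(m+8)}=2^{-s}e^{-h(m+8)}$. Sum over the plans, divide by $|\Omega_s|$, and use \eqref{eq:binom}.
\end{IEEEproof}

We can now bound the fraction of sparse signals that any convex function recovers. The test signals have rapidly decreasing amplitudes, as in lexicographic differentiation \cite{Nesterov}.

\begin{theorem}\label{thm:general}
For any finite family of convex functions, there are $\alpha_1,\dots,\alpha_n>0$ with the following property. Let $\omega$ be uniform on $\Omega_s$ and $\vx(\omega)=\sum_k\sigma_k\alpha_k\ve_{i_k}$. Then, for every $f$ in the family and $1\le m\le n$,
\begin{equation}\label{eq:tail}
\mathbb P\{\delta(f,\vx(\omega))\le m\}\le\exp\big(h(m^+)-H(n)+C\sqrt m\ln n\big).
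\end{equation}
\end{theorem}
\begin{IEEEproof}
If $\vx$ minimizes $f$, then $\mathcal N_f(\vx)=\cone\partial\tilde f(\vx)$, where $\tilde f$ is the $\ell_1$-distance to the set of minimizers. Add these functions to the family. At the price of a factor $2$, it then suffices to bound the probability of
\begin{equation}\label{eq:event}
\E_{\vg}\dist^2\big(\vg,\cone\partial f(\vx(\omega))\big)\le m.
\end{equation}

\emph{Step 1: local slopes.} For a point $\vz$ and an atom $\ve$, let $S(\vz,\ve)$ be the directional derivative $f'(\vz;\ve)$ if $\vz$ is not a minimizer. If $\vz$ is a minimizer, let $S(\vz,\ve)=0$ when $\vz+\epsilon\ve$ is a minimizer for some $\epsilon>0$, and $S(\vz,\ve)=\infty$ otherwise. We claim that there is a ball $U(\vz)$ centered at $\vz$ such that, for all $\vx\in U(\vz)$, $\vw\in\partial f(\vx)$ and atoms $\ve$,
\begin{equation}\label{eq:up}
\ip{\vw}{\ve}\le S(\vz,\ve)+\norm{\vw}_2/n.
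\end{equation}
If $\vz$ is not a minimizer, then $\partial f(\vz)$ is compact, excludes $\bm0$, and has support function $f'(\vz;\cdot)$. Upper semicontinuity of $\partial f$ gives a ball on which $\norm{\vw}_2$ is bounded away from zero and \eqref{eq:up} holds. This ball contains no minimizer. If $\vz$ and $\vz+\epsilon\ve$ are both minimizers, then $\ip{\vw}{\vz+\epsilon\ve-\vx}\le0$, which gives \eqref{eq:up} for $\norm{\vx-\vz}_2\le\epsilon/n$. This proves the claim.

There is also $\zeta(\vz)>0$ such that
\begin{equation}\label{eq:low}
\ip{\vw}{\ve}\ge S(\vz,\ve)-\norm{\vw}_2/n
\end{equation}
whenever, in addition, $S(\vz,\ve)<\infty$ and $\norm{\vx-\vz-\alpha\ve}_2\le\zeta(\vz)\alpha$ for some $\alpha>0$. To see this, choose $\vw'\in\partial f(\vz)$ with $\ip{\vw'}{\ve}=S(\vz,\ve)$, taking $\vw'=\bm0$ at a minimizer. In either case $\norm{\vw-\vw'}_2\le L\norm{\vw}_2$ on $U(\vz)$ for some $L=L(\vz)$. The monotonicity inequality $\ip{\vw-\vw'}{\vx-\vz}\ge0$ then gives \eqref{eq:low} with $\zeta(\vz)=1/(nL)$.

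\emph{Step 2: amplitudes and weights.} Let $\vz_k=\sum_{l\le k}\sigma_l\alpha_l\ve_{i_l}$, with $\vz_0=\bm0$. For every function, path and $k$, we require $\sum_{l>k}\alpha_l$ to be smaller than the radius of $U(\vz_k)$ and, if $k\ge1$, smaller than $\zeta(\vz_{k-1})\alpha_k$. For each $k$ these are finitely many positive bounds that depend only on $\alpha_1,\dots,\alpha_k$. Choose $\alpha_{k+1}$ below half of each bound and, if $k\ge1$, below $\alpha_k/2$. All the requirements then hold.

If $\vz_k$ is not a minimizer, no later $\vz_l$ is one. Hence a path has at most one \emph{exit step}, meaning a step with $\sigma_k\ne0$ and $S(\vz_{k-1},\sigma_k\ve_{i_k})=\infty$. Define a weight system by
\[
W_k(\pm\ve_i)=\min\big\{S(\vz_l,\pm\ve_i)_+:\ 0\le l<k,\ i\notin\{i_1,\dots,i_l\}\big\}.
\]

\emph{Step 3: comparison with a box.} Fix $\omega\in\Omega_s$. Let $K$ be the box whose factor in coordinate $i_k$ is
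\[
\begin{cases}
[-W_k(-\ve_{i_k}),\,W_k(\ve_{i_k})]\cap\R&\text{if }\sigma_k=0,\\
\R&\text{at an exit step},\\
\{\sigma_kS(\vz_{k-1},\sigma_k\ve_{i_k})\}&\text{otherwise}.
\end{cases}
\]
By \eqref{eq:up} and \eqref{eq:low}, every $\vw\in\partial f(\vx(\omega))$ is within $\norm{\vw}_2/\sqrt n$ of $K$. The projection of $\vg$ onto a closed convex cone has norm at most $\norm{\vg}_2$, so
\[
\dist(\vg,\cone K)\le\dist\big(\vg,\cone\partial f(\vx(\omega))\big)+\norm{\vg}_2/\sqrt n.
\]
Thus \eqref{eq:event} implies $\E\dist^2(\vg,\cone K)\le(\sqrt m+1)^2$. Each factor of $K$ is a point or contains $0$. Lemma~\ref{lem:scale} therefore gives $\theta>0$ with $\E\dist^2(\vg,\theta K)\le(\sqrt m+10)^2$.

This expectation is a sum over coordinates, and $|S(\vz_{k-1},\sigma_k\ve_{i_k})|\ge W_k(\sigma_k\ve_{i_k})$ when $\sigma_k\ne0$. Take $k_0$ to be the exit step, or any step with a nonzero sign if there is no exit. Then $\omega$ is $((\sqrt m+10)^2+1)$-cheap. Since $(\sqrt m+10)^2+9\le m^+$, Lemma~\ref{lem:count} completes the proof.
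\end{IEEEproof}

Together with a random covering argument \cite{ES}, Theorem~\ref{thm:general} determines the optimum.

\begin{theorem}\label{thm:opt}
With $t_B$ defined by \eqref{eq:tB},
\[
\Delta(t_B)-C\sqrt{\Delta(t_B)}\,\ln n\ \le\ M(B)\ \le\ \Delta(t_B)+C\ln n.
\]
\end{theorem}
\begin{IEEEproof}
Suppose $1\le m\le n$ and $\min_j\delta(f_j,\vx)\le m$ for every $s$-sparse $\vx$. Then one of the $2^B$ probabilities in \eqref{eq:tail} is at least $2^{-B}$. It follows that $m^+\ge s$ and
\begin{equation}\label{eq:hm}
h(m^+)\ge H(t_B)-C\sqrt m\ln n.
\end{equation}
By \eqref{eq:lip}, $\Delta(t_B)\le m+C\sqrt m\ln n$. Either $m\ge\Delta(t_B)$, or we may replace $\sqrt m$ by $\sqrt{\Delta(t_B)}$ here. This proves the lower bound.

For the upper bound, let $t$ be the least integer in $[s,n]$ with $2^B\binom ts\ge2n\binom ns$, or $t=n$ if there is none. Draw $2^B$ independent uniform lists $T\subseteq\{1,\dots,n\}$ of size $t$. A given $s$-set is contained in none of them with probability at most $e^{-2n}$. Hence some choice of lists covers all supports. By minimality of $t$ and \eqref{eq:binom}, $H(t)\le H(t_B)+C\ln n$.

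Use the objectives $f_T(\vx)=\norm{\vx_T}_1+L\norm{\vx_{T^c}}_1$. If $\vx$ is $s$-sparse and supported in $T$, then for every $b>0$,
\[
\delta(f_T,\vx)\le\E\dist^2(\vg,b\,\partial f_T(\vx))\le s(1+b^2)+2(t-s)\psi(b)+2n\psi(Lb).
\]
Letting $L\to\infty$ and optimizing over $b$ gives $M(B)\le\Delta(t)$. Now apply \eqref{eq:lip}.
\end{IEEEproof}

\begin{remark}
By Lemma~\ref{lem:scalar}, $\Delta(t_B)$ is convex in $B$ and falls at the rate $(\ln2)/\beta$ while $t_B>s$. Along this curve a bit is worth less than $2\ln2\approx1.39$ measurements, and this value is approached as $t_B/s\to\infty$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:general} also gives an extremal statement in the spirit of the Kruskal--Katona theorem. Take \emph{any} family of $\binom ts$ supports of size $s$. If one convex function satisfies $\delta(f,\vx)\le m$ for all signals on these supports, the same argument gives $m\ge\Delta(t)-C\sqrt{\Delta(t)}\ln n$. Up to this error, no group or tree structure is easier for convex recovery than the family of all $s$-subsets of $t$ positions with the same cardinality.
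\end{remark}

We now turn to maximizing correlation. Define $u_B>t_B$ by $H(u_B)=H(t_B)+s\ln2$. This is the length of the list when $s$ of the bits are spent on signs.

\begin{theorem}\label{thm:mc}
\emph{(a)} For every $B$, $\Mmc(B)\le\Delta(t_B)+2s+C\ln n$. If $B\ge s+\log_2(2n)$, then
\[
\Mmc(B)\le\Delta_1(u_B)+C\ln n,\qquad\text{where}\quad 0<\Delta_1(u_B)-\Delta(t_B)\le\frac{2s^2}{t_B}.
\]
For the next two parts, let $n\to\infty$ with $\ln n=o(s)$ and $t_B/s\to r\in(1,\infty)$.

\emph{(b)} There is $\rho_0(r)>0$ such that $\Mmc(B)=\Delta_1(u_B)+o(s)$ if $s/n\le\rho_0(r)$.

\emph{(c)} If $\limsup t_B/n<1$, then $\liminf\,\big(\Mmc(B)-\Delta(t_B)\big)/s>0$.
\end{theorem}
\begin{IEEEproof}
\emph{Part (a).} If $B<s+\log_2(2n)$, take $\vphi=\bm0$ and use $\Delta(n)\le\Delta(t_B)+2B\ln2$. Otherwise let $u$ be the least integer in $[s,n]$ with $2^{B-s}\binom us\ge2n\binom ns$. Draw $2^B$ uniform lists $T$ of size $u$, each carrying independent uniform signs $(\varsigma_i)_{i\in T}$. There are at most $3^n$ signed supports, so, as before, some choice covers all of them with the correct signs. Also $H(u)\le H(u_B)+C\ln n$.

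For $\theta>b>0$, put $\lambda\phi_i=(1-b/\theta)\varsigma_i$ on $T$ and $\phi_i=0$ elsewhere. A signal covered by this signed list satisfies
\[
\delta(f,\vx)\le\E\dist^2(\vg,\theta\,\partial f(\vx))\le s(1+b^2)+(u-s)\psi(b)+2n\psi(\theta).
\]
Let $\theta\to\infty$, optimize over $b$, and apply \eqref{eq:lip} with $c=1$. This gives $\Mmc(B)\le\Delta_1(u_B)+C\ln n$.

To compare the thresholds, observe that for real $u>s$,
\[
H\Big(\frac{u+s}2\Big)+s\ln2-H(u)=s\sum_{k\ge1}\frac{(s/u)^{2k-1}}{2k(2k-1)}\in\Big(0,\frac{s^2}u\Big).
\]
Indeed, both sides of the identity vanish at infinity and have derivative $\frac12\ln(1-s^2/u^2)$. At $u=u_B$ the left side is $H((u_B+s)/2)-H(t_B)$. Since $\Delta_1(u_B)=\Delta((u_B+s)/2)$, strict monotonicity and \eqref{eq:lip} finish part (a).

\emph{A count for one shift.} Fix $\lambda\vphi$, and put $a_i=(1+\lambda\phi_i)_+$ and $b_i=(1-\lambda\phi_i)_+$. Suppose $\vx$ has sign pattern $\bm\sigma$ and $\delta(f,\vx)\le m\le n$. Enlarge the factors of the box $\partial f(\vx)$ off the support to $[-a_i,b_i]$. Since $f$ is polyhedral, Lemma~\ref{lem:scale} gives $\theta>0$ with
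\[
\sum_iD(\sigma_i;\theta a_i,\theta b_i)\le(\sqrt m+9)^2.
\]
Group the scales $\theta$ by the values of the $2n$ monotone integer functions $\lceil n^2\min(\theta W,n)\rceil$, where $W$ runs over the $a_i$ and $b_i$. There are at most $2n^4+1$ groups. Replacing $\theta$ by a fixed representative of its group adds $O(n^{-3/2})$ to each term, so the sum stays below $m^+$ for large $n$. At one representative $\theta$, the number of patterns with $s$ nonzero signs and total cost at most $m^+$ is at most
\begin{equation}\label{eq:mccount}
\kappa^{-s}e^{\beta m^+}\prod_{i=1}^nG_{\beta,\kappa}(\theta a_i,\theta b_i)\qquad\text{for all }\beta,\kappa>0.
\end{equation}
Now suppose that $2^B$ shifts achieve the level $m$ for all signals. They must cover all $2^s\binom ns$ patterns. Hence, for some shift and some representative, the number bounded in \eqref{eq:mccount} is at least
\begin{equation}\label{eq:need}
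2^se^{H(t_B)-o(s)}=e^{H(u_B)-o(s)}.
\end{equation}
Fix this shift and this $\theta$.

\emph{Part (b).} We have $B\ln2=H(n)-H(t_B)\ge s\ln(n/t_B)$. For small $\rho_0$, part (a) therefore gives the upper bound. For the lower bound we may assume $m\le\Delta_1(u_B)$. Take $\beta,\kappa$ from Lemma~\ref{lem:scalar} with $c=1$, at the limiting value of $u_B/s$. Applying \eqref{eq:scalar} to $b$ and using $\psi(b)\le1/2$ gives
\[
G_{\beta,\kappa}(a,b)\le1+\kappa e^{-\beta(1+a^2)}-e^{-\beta/2}\big(1-e^{-\beta\psi(a)}\big).
\]
Since $\beta>1/2$ and $\psi(a)\sim2\gamma(a)/a^3$, the right side is at most $1$ for $a\ge\theta_0(r)$. By symmetry, $G_{\beta,\kappa}(a,b)\le1$ whenever $\max(a,b)\ge\theta_0$.

We have $\min(a_i,b_i)\le1\le\max(a_i,b_i)$. Every coordinate thus costs at least $\psi(\theta)$, so $\psi(\theta)\le m^+/n=O_r(s/n)$. For small $\rho_0$ this forces $\theta\ge\theta_0$, and the product in \eqref{eq:mccount} is at most $1$. By \eqref{eq:value}, the count is at most $\exp\big(H(u_B)+\beta(m-\Delta_1(u_B))+o(s)\big)$. Comparing with \eqref{eq:need} gives $m\ge\Delta_1(u_B)-o(s)$.

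\emph{Part (c).} Pass to a subsequence on which $s/n\to\rho$. If $\rho=0$, use (a) and (b), noting that $(\Delta_1(u_B)-\Delta(t_B))/s$ is a positive continuous function of $t_B/s$. Otherwise $0<\rho<1/r$. Take $\beta,\kappa,b_*$ from Lemma~\ref{lem:scalar} with $c=2$ and $t/s=r$.

Whenever $a_i$ and $b_i$ are both positive, $\theta a_i+\theta b_i=2\theta$. The points $(\theta a_i,\theta b_i)$ therefore cannot meet both $(0,2b_*)^2$ and $(2b_*,\infty]^2$. They all lie in one of the two compact sets $Z$ obtained by removing one of these squares from $[0,\infty]^2$. By \eqref{eq:G}, $G_{\beta,\kappa}$ has a unique maximizer $z_0$ on $Z$, with value $1$.

Write $G_{\beta,\kappa e^\eta}=G_{\beta,\kappa}+(e^\eta-1)V$, where $V(a,b)=\kappa e^{-\beta(1+a^2)}+\kappa e^{-\beta(1+b^2)}$. By compactness, its maximizers on $Z$ tend to $z_0$ as $\eta\to0$. Hence
\[
\max_Z\ln G_{\beta,\kappa e^\eta}=\eta V(z_0)+o(\eta).
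\]
Here $V(z_0)$ is $1/r$ or $0$, and so differs from $\rho$. For each of the two sets $Z$, we can therefore fix $\eta$ with $\max_Z\ln G_{\beta,\kappa e^\eta}\le\rho\eta-\epsilon$, where $\epsilon=\epsilon(\rho,r)>0$. Using $\kappa e^\eta$ in \eqref{eq:mccount} bounds the count by
\[
2^s\exp\big(H(t_B)+\beta(m-\Delta(t_B))-\epsilon n+o(n)\big).
\]
Comparing with \eqref{eq:need} gives $m\ge\Delta(t_B)+\epsilon n/\beta-o(n)$.
\end{IEEEproof}

\begin{remark}
If $t_B/s\to\infty$, then $\Delta(t_B)\sim2H(t_B)$, which is much larger than $s$. Provided $\ln^2n=o(\Delta(t_B))$, Theorems~\ref{thm:opt} and \ref{thm:mc}(a) give $\Mmc(B)/M(B)\to1$. In this regime a linear term added to the $\ell_1$-norm matches every convex regularizer to first order.
\end{remark}

The lower bound of Theorem~\ref{thm:opt} concerns the worst signal, and its proof uses widely separated amplitudes. These are not needed for \emph{separable} objectives $\sum_if_i(x_i)$, which include maximizing correlation, weighted $\ell_1$, $\ell_1$-$\ell_1$ and $\ell_1$-$\ell_2$ minimization.

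\begin{theorem}\label{thm:mi}
Let $\vx^\star$ have a uniform support of size $s$ and, independently, i.i.d.\ nonzero entries from a symmetric continuous distribution. Let $\vphi$ be any random prior with mutual information $I(\vx^\star;\vphi)\le B$ bits. If $f_{\vphi}$ is convex and separable, and depends measurably on $\vphi$, then
\[
\E\,\delta(f_{\vphi},\vx^\star)\ge\Delta(t_B)-C\sqrt{\Delta(t_B)}\,\ln n.
\]
\end{theorem}
\begin{IEEEproof}
First fix a separable $f$, and use the constant weight system $W_k(\ve)=f'(\bm0;\ve)_+$. Almost surely, $f_i$ is differentiable at $x_i^\star$ for each $i$ in the support. Convexity then gives $|f_i'(x_i^\star)|\ge W(\operatorname{sign}(x_i^\star)\ve_i)$. Off the support, $\partial f_i(0)\subseteq[-W(-\ve_i),W(\ve_i)]$. Order the coordinates uniformly at random, which turns the sign pattern into a uniform path in $\Omega_s$. Lemmas~\ref{lem:scale} and \ref{lem:count} now give \eqref{eq:tail} for $\vx^\star$, as in Step 3 of the proof of Theorem~\ref{thm:general}. Minimizers are handled as there, since $\tilde f$ is also separable.

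Let $X=\max(1,\lceil\delta(f_{\vphi},\vx^\star)\rceil)$ and $Y=H(n)-h(X^+)-C\sqrt X\ln n$, with the constant from \eqref{eq:tail}. Under the product of the laws of $\vx^\star$ and $\vphi$, we have $X^+\ge s$ almost surely, and summing over the $n$ values of $X$ gives $\E e^Y\le n$. The joint law is absolutely continuous with respect to this product. The variational formula for relative entropy gives $\E Y\le B\ln2+\ln n$ under the joint law. Since $m\mapsto h(m^+)$ and $m\mapsto\sqrt m$ are concave, \eqref{eq:hm} holds with $m=\E X$. We conclude as in Theorem~\ref{thm:opt}.
\end{IEEEproof}

The lists of Theorem~\ref{thm:opt} attain this bound up to the error term, since the index of a list carries at most $B$ bits.

\subsection{Geometrical Interpretation}
The subdifferential of the $\ell_1$-norm at a sparse vector is a face of a box with sides $[-a_i,b_i]$. A prior can move the center of a side, as maximizing correlation does, or change its length, as weights do. The proof of Theorem~\ref{thm:general} shows that, on signals with rapidly decreasing amplitudes, a general convex function does no better than a box whose sides depend on the entries already revealed. Lemma~\ref{lem:count} shows that this dependence does not help, up to the error term.

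The equality cases of \eqref{eq:G} identify the efficient sides. They are the centered interval $[-b_*,b_*]$, for a position on the list, and the whole line, for a position off it. Every off-center side loses the squared term in \eqref{eq:G}.

Shifts keep all sides equally long, so they cannot produce both efficient types. In the regime of Theorem~\ref{thm:mc}(b), the best substitute makes every side very long and shifts those on the list until they resemble half-lines. The prior must then spend $s$ bits on signs. Knowing the signs repays almost all of this expense, and the remaining loss is at most $2s^2/t_B$ measurements.

\section{Numerical Examples}
The numbers below are evaluations of the formulas above. For $s/n=0.1$, the optimal curve passes through the following points.
\begin{center}
\begin{tabular}{l|cccc}
Bits per coordinate, $B/n$ & 0 & 0.108 & 0.269 & 0.469\\ \hline
List length, $t_B/n$ & 1 & 0.5 & 0.2 & 0.1\\
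Measurements, $\Delta(t_B)/n$ & 0.329 & 0.256 & 0.166 & 0.100\\
Measurements saved per further bit & 0.72 & 0.63 & 0.47 & 0
\end{tabular}
\end{center}
For a comparison with maximizing correlation, let $s/n$ be small and $t_B=2s$. Then $u_B\approx3.46s$. The best convex program needs about $1.66s$ measurements, while the best shifts need about $1.77s$, a loss of about $6\%$.

\section{Conclusion}
For a fixed amount of prior information, Basis Pursuit on a list of candidate positions is optimal among all convex programs, up to an explicit error term. Maximizing correlation matches it to first order for long lists and loses a constant factor for lists proportional to the support. For nonseparable regularizers, our lower bound is a worst-case statement. Whether it also holds when the nonzero entries are i.i.d.\ Gaussian remains open.

\end{document}
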